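# Admissible Splitting Ratios for Self-normalized Testing of a Functional Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SS-SN (sample splitting plus self-normalization) test for a functional parameter uses a fraction $\alpha$ of a time series to estimate a direction, and the rest to test along it. Its local power depends on $\alpha$, an unknown covariance operator and an unknown function. We ask when one splitting ratio is better than another whatever these unknowns are.

We show that $\alpha$ is at least as powerful as $\alpha'\neq\alpha$ for all covariances, local alternatives and levels if and only if $1-\alpha'\le\alpha<\alpha'$. The admissible ratios are therefore exactly $(0,1/2]$. At a fixed level, the best ratio is also bounded away from zero, uniformly over covariances and alternatives. We find the exact worst-case efficiency of every ratio for weak and for strong signals. At the 5% level, $\alpha\approx0.28$ guarantees 90% efficiency in both regimes, whereas the even split guarantees only 63% for strong signals. Finally, in dimension three or more, the upper bound $1/2$ holds only when the direction is defined by a Hilbert norm.

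## 1 Introduction

Many hypotheses about a time series concern a whole function, such as the marginal or the spectral distribution function. The usual tests need a bandwidth or a block length to account for serial dependence. Self-normalization (SN) avoids this choice for a finite-dimensional parameter; see Kiefer et al. (2000), Lobato (2001) and Shao (2010). Zhang and Shao (2026) carried it over to functional parameters. Their SS-SN test estimates the departure from the null on the first $\lfloor n\alpha\rfloor$ observations, projects the remaining data on that estimate, and applies SN. Related procedures appear in Zhang and Shao (2024) and Ghoshal and Shao (2026). For independent data, the idea goes back to Moran (1973) and underlies the cross U-statistics of Kim and Ramdas (2024).

The choice of $\alpha$ for these time series tests has rested on simulation. Zhang and Shao (2026) regard a theory of the optimal ratio as difficult. They report that $0.7$ always did worse than $0.5$ in their experiments, and suggest the range $[0.3,0.5]$. The closest theoretical results use high-dimensional approximations. In Kim and Ramdas (2024), the approximate power increases with $\alpha(1-\alpha)$, which favors the even split. Chakraborty et al. (2026) obtain an explicit optimal ratio, at most $1/2$, in a normal means model with a point prior. For a functional parameter the covariance has finite trace and the signal-to-noise ratio after projection remains random in the limit, so these approximations do not apply. Splitting ratios for other procedures are studied by Cox (1975), Strieder and Drton (2022) and Gui et al. (2026).

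In this article we do not optimize $\alpha$ for a given model. We ask instead *which pairs of ratios can be ranked without knowing the model*. The answer has four parts. (a) We determine all such pairs. In particular, the shorter of the two subsamples should always estimate the direction. (b) At each fixed level, power is nondecreasing on an explicit initial interval of ratios, for every covariance and alternative. (c) For weak and for strong signals we obtain sharp bounds on the optimal ratio and on the efficiency of any fixed ratio. (d) The upper bound $1/2$ characterizes Hilbert norms. All comparisons are within the family of split tests. Among all tests, split tests are typically inadmissible (Fithian et al., 2014; Jacobovic, 2021).

Section 2 states the results, Section 3 evaluates them at the 5% level, and Section 4 concludes. The proofs are in the supplement.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $Z,Z_1,Z_2,\dots$ for independent standard normal variables. The space $\mathbb H$ is a real separable Hilbert space of dimension at least two, typically $L^2(\Omega)$. For a standard Brownian motion $B$, let $W=\int_0^1\{B(r)-rB(1)\}^2dr$.

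## 2 Comparison of splitting ratios

Consider testing $H_0:F=F_0$ for a parameter $F$ with $F-F_0\in\mathbb H$. Let $F_{i:j}$ be its estimator based on $X_i,\dots,X_j$, and put $n_1=\lfloor n\alpha\rfloor$ and $n_2=n-n_1$. The SS-SN statistic is

$$
T_n=\frac{\sqrt{n_2}\,S_n}{\{n_2^{-2}\sum_{k=n_1+1}^n(k-n_1)^2(S_k-S_n)^2\}^{1/2}},\qquad S_k=\langle F_{1:n_1}-F_0,\;F_{n_1+1:k}-F_0\rangle .
$$

At level $\gamma\in(0,1/2)$ the test rejects when $T_n>u$, where $u>0$ is the upper $\gamma$ quantile of $B(1)/\sqrt W$.

Let $c\in\mathbb H$ be the limit of $\sqrt n(F-F_0)$ under a local alternative, and let $C$ be the long run covariance operator. Take $\xi_1,\xi_2\sim N(0,C)$, independent of each other and of $W$, and define

$$
Y_1=\sqrt\alpha\,c+\xi_1,\quad Y_2=\sqrt{1-\alpha}\,c+\xi_2,\quad N=\langle Y_1,Y_2\rangle,\quad D=\|C^{1/2}Y_1\|.
$$

**Assumption 1.** The operator $C$ is nonzero and has finite trace, and $T_n$ converges in distribution to $N/(D\sqrt W)$ for each $\alpha\in(0,1)$.

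This is the limit derived from a functional central limit theorem in Theorem 1(ii).2 of Zhang and Shao (2026). Their Theorem 2(ii).2 gives a limit of the same form for a composite null. Under Assumption 1, the power converges to

$$
\Pi(\alpha)=\Pi(\alpha;c)=P(N>\zeta D),\qquad \zeta=u\sqrt W. \tag{1}
$$

All our results concern the function (1), which is also defined at $\alpha=1$. Let $G(\delta)=E\Phi(\delta-\zeta)$, so that $G(0)=\gamma$. Conditioning on $Y_1$ gives

$$
\Pi(\alpha)=E\,G\big(\sqrt{1-\alpha}\,\langle Y_1,c\rangle/D\big). \tag{2}
$$

Two examples turn out to be extremal. In both, $\xi_j=Z_je$ for a unit vector $e$.

**Example 1.** If $c=se$, then
$$\Pi(\alpha)=\Phi(s\sqrt\alpha)\,G(s\sqrt{1-\alpha})+\Phi(-s\sqrt\alpha)\,G(-s\sqrt{1-\alpha}).$$
The first subsample only has to find a sign.

**Example 2.** If $c\neq0$ is orthogonal to $e$, then
$$\Pi(\alpha)=E\,G\big(\sqrt{\alpha(1-\alpha)}\,\|c\|^2/|Z|\big).$$
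This idealizes a high-frequency departure, along which there is little noise.

### 2.1 Comparison at all levels

For distinct $\alpha,\alpha'\in(0,1)$, say that $\alpha$ *dominates* $\alpha'$ if $\Pi(\alpha)\ge\Pi(\alpha')$ for all $C$, $c$ and $\gamma\in(0,1/2)$. A ratio is *admissible* if no other ratio dominates it. The following theorem is proved in Appendix A.1.

**Theorem 1.** *(i) Let $0<\alpha<\alpha'\le1$ and $\alpha+\alpha'\ge1$. Then $\Pi(\alpha)\ge\Pi(\alpha')$ for all $C$, $c$ and $\gamma$. For $c\ne0$ the inequality is strict, unless $Cc=0$ and $\alpha+\alpha'=1$.*

*(ii) The ratio $\alpha$ dominates $\alpha'$ if and only if $1-\alpha'\le\alpha<\alpha'$. The set of admissible ratios is $(0,1/2]$.*

Thus for every $c\neq0$ the local power is strictly decreasing on $[1/2,1]$, which explains the reported inferiority of $0.7$ to $0.5$. Since $\Pi(1)=\gamma$, it also follows that the local power exceeds the level for every $c\ne0$ and every $\alpha\in(0,1)$.

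**Remark 1.** The weak inequality in (i) holds for any $\zeta\ge0$ that is independent of $(Y_1,Y_2)$ and whose law is free of $\alpha$. It therefore covers other self-normalizers. It also covers consistent variance estimation, as in the cross U-statistic, where $\zeta$ is the constant $z_\gamma=\Phi^{-1}(1-\gamma)$. A fixed nonnegative weight function in the projection merely changes the inner product.

### 2.2 Comparison at a fixed level

Very small ratios are admissible because they do well at very small levels. Once the level is fixed, they can be discarded too. Define

$$
\alpha[\rho]=\frac12\Big(1-\frac{\rho}{\sqrt{1+\rho^2}}\Big),\qquad \sigma^2=1+\frac{u^2}{\pi^2},\qquad \tau=\frac{u\coth u-1}{2},\qquad \varpi=\Big(\frac{u}{\sinh u}\Big)^{1/2},
$$

and let $m$ be the positive root of $2m(m-\sqrt{\pi/2})=\varpi^{-1}-1$. The next theorem is proved in Appendix A.2.

**Theorem 2.** *Let*
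$$\underline\alpha=\alpha\Big[\frac{\sigma^2(1+m\sqrt\tau)}{\sqrt{4\sigma^2-1}}\Big]>0.$$
*For all $C$ and $c$, the function $\Pi$ is nondecreasing on $(0,\underline\alpha]$. Hence it attains its maximum in $[\underline\alpha,1/2]$.*

The constant depends only on the level. We do not claim that it is sharp.

### 2.3 Efficiency for weak and strong signals

Fix $c\ne0$ and consider the alternatives $sc$ for $s>0$. Define

$$
K_{\rm w}(\alpha)=\lim_{s\to0}\frac{\Pi(\alpha;sc)-\gamma}{s^2},\qquad K_{\rm s}(\alpha)=\lim_{s\to\infty}\frac{-2\log\{1-\Pi(\alpha;sc)\}}{s^2}.
$$

For $K_{\rm w}$ we take $c$ in the range of $C^{1/2}$, which corresponds to contiguous alternatives.

For a given departure from the null, $s^2$ is proportional to the sample size. So $K(\alpha)/\max_{\alpha'}K(\alpha')$ is the efficiency of $\alpha$, in terms of sample size, relative to the best ratio for that $(C,c)$. Let $e_{\rm w}(\alpha)$ and $e_{\rm s}(\alpha)$ be the infima of the two efficiencies over $(C,c)$. The following theorems are proved in Appendices A.3 and A.4.

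**Theorem 3.** *Let $\rho_{\rm w}=\sqrt{\pi/8}\,E[\zeta\varphi(\zeta)]/E\varphi(\zeta)$ and $\alpha_{\rm w}=\alpha[\rho_{\rm w}]$. The limit $K_{\rm w}$ exists, is positive and has a unique maximizer. As $(C,c)$ varies, this maximizer ranges exactly over $[\alpha_{\rm w},1/2)$, and*
$$
e_{\rm w}(\alpha)=\min\Big\{2\sqrt{\alpha(1-\alpha)},\ \frac{2\sqrt{\alpha(1-\alpha)}+2\rho_{\rm w}(1-\alpha)}{\rho_{\rm w}+\sqrt{1+\rho_{\rm w}^2}}\Big\}.
$$

**Theorem 4.** *Let $\alpha_{\rm s}=1/(1+\sigma^2)$. The limit $K_{\rm s}$ exists and is positive and finite. Its maximizers lie in $[\alpha_{\rm s},1/2]$, both endpoints occur, and*
$$
e_{\rm s}(\alpha)=\min\Big\{2\sqrt{\alpha(1-\alpha)},\ \frac{\alpha}{\alpha_{\rm s}},\ \frac{1-\alpha}{1-\alpha_{\rm s}}\Big\}.
$$
*The unique maximizer of $e_{\rm s}$ is $\alpha^*=\{1+4(1-\alpha_{\rm s})^2\}^{-1}$.*

**Remark 2.** The same proofs apply when $\zeta=z_\gamma$, with $\sigma=1$. In that case $\alpha_{\rm s}=1/2$, and the even split is optimal for strong signals under every $(C,c)$. The benefit of an uneven split for strong signals is thus caused by self-normalization. An unusually large self-normalizer is an extra way to miss the signal, and only the second subsample protects against it.

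### 2.4 Projections based on other norms

Let $\mathbb E$ be a real separable Banach space. For $y\ne0$, let $f_y$ be a measurably chosen linear functional of norm one with $f_y(y)=\|y\|$. Using $f_{Y_1}$ as the direction leads to the power function

$$
\Pi_{\mathbb E}(\alpha)=P\{f_{Y_1}(Y_2)>\zeta\,\mathrm{sd}(f_{Y_1})\},\qquad \mathrm{sd}(f)^2=Ef(\xi_1)^2,
$$

where $\xi_1,\xi_2$ are now independent copies of a nonzero centered Gaussian element of $\mathbb E$. In a Hilbert space this is (1). For the maximum norm on $\mathbb R^d$, it amounts to testing at the coordinate with the largest estimated departure. Our last theorem is proved in Appendix A.5.

**Theorem 5.** *Suppose $\dim\mathbb E\ge3$. The equality*
$$\sup_{0<\alpha\le1/2}\Pi_{\mathbb E}(\alpha)=\sup_{0<\alpha<1}\Pi_{\mathbb E}(\alpha)$$
*holds for every Gaussian law, every $c$ and every $\gamma\in(0,1/2)$ if and only if the norm comes from an inner product.*

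The counterexample for a general non-Hilbert norm uses a level near $1/2$. When $\zeta=z_\gamma$, it works at every level.

## 3 Numerical illustration

At the 5% level, $u\approx5.32$ (Lobato, 2001), and numerical integration gives $\rho_{\rm w}\approx0.89$. Hence

$$
\underline\alpha\approx0.014,\qquad\alpha_{\rm w}\approx0.17,\qquad\alpha_{\rm s}\approx0.21,\qquad\alpha^*\approx0.28 .
$$

Table 1 evaluates the formulas in Theorems 3 and 4. It involves no simulation.

| $\alpha$ | 0.15 | 0.20 | 0.28 | 0.30 | 0.35 | 0.50 | 0.70 |
|---|---|---|---|---|---|---|---|
| $e_{\rm w}(\alpha)$ | 0.71 | 0.80 | 0.90 | 0.92 | 0.95 | 0.85 | 0.65 |
| $e_{\rm s}(\alpha)$ | 0.71 | 0.80 | 0.90 | 0.88 | 0.82 | 0.63 | 0.38 |

Table 1: Worst-case efficiency of a splitting ratio at the 5% level.

The two ends of the range $[0.3,0.5]$ differ substantially. For strong signals, the even split can need about 59% more observations than the best ratio, while $\alpha^*$ needs at most about 11% more in either regime. This agrees with the simulations of Zhang and Shao (2026), where $0.3$ outperformed $0.5$ in testing time-reversibility.

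## 4 Summary and conclusion

We have determined which splitting ratios of the SS-SN test can be ranked uniformly over covariances, local alternatives and levels. Using more than half of the sample for the direction always loses local power. At the 5% level, a ratio near $0.28$ is at least 90% efficient for both weak and strong signals.

Some questions remain. The efficiency guarantee is proved only in the two limiting regimes. At the 5% level, the largest valid constant in Theorem 2 lies between about $0.014$ and $0.17$, and we conjecture that it equals $\alpha_{\rm w}$. The SS-SN change point statistic has a different limit and is not covered.

## References

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Chakraborty, A., J. Lee and E. Katsevich (2026). Power of masking methods for adaptive testing in a multivariate normal means problem. arXiv:2601.07764.

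Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika* 62, 441–444.

Fithian, W., D. Sun and J. Taylor (2014). Optimal inference after model selection. arXiv:1410.2597.

Ghoshal, D. and X. Shao (2026). Resampling-free inference for time series via RKHS embedding. arXiv:2601.13468.

Gui, Y., M. Engelman, P. Herd, K. Sicinski, D. S. Small and Z. Ren (2026). Adaptive sample splitting for large-scale testing of composite hypotheses. arXiv:2612.44988.

Jacobovic, R. (2021). Simple sufficient condition for inadmissibility of Moran's single-split test. arXiv:2103.11205.

James, R. C. (1947). Inner products in normed linear spaces. *Bull. Amer. Math. Soc.* 53, 559–564.

Kiefer, N. M., T. J. Vogelsang and H. Bunzel (2000). Simple robust testing of regression hypotheses. *Econometrica* 68, 695–714.

Kim, I. and A. Ramdas (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* 30, 683–711.

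Li, P. and S.-T. Yau (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156, 153–201.

Lindvall, T. and L. C. G. Rogers (1986). Coupling of multidimensional diffusions by reflection. *Ann. Probab.* 14, 860–872.

Lobato, I. N. (2001). Testing that a dependent process is uncorrelated. *J. Amer. Statist. Assoc.* 96, 1066–1076.

Moran, P. A. P. (1973). Dividing a sample into two parts: a statistical dilemma. *Sankhyā A* 35, 329–333.

Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. *J. R. Stat. Soc. B* 72, 343–366.

Strieder, D. and M. Drton (2022). On the choice of the splitting ratio for the split likelihood ratio test. arXiv:2203.06748.

Zhang, Y. and X. Shao (2024). Another look at bandwidth-free inference: a sample splitting approach. *J. R. Stat. Soc. B* 86, 246–272.

Zhang, Y. and X. Shao (2026). Hypothesis testing for a functional parameter via self-normalization. arXiv:2606.00887.

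---

# Supplement

Appendices A.1–A.5 prove Theorems 1–5 in order.

## A Proofs of main results

Write $a=\sqrt\alpha=\sin\psi$, $b=\sqrt{1-\alpha}=\cos\psi$ and $g=G'$. Let $\lambda_i$ be the positive eigenvalues of $C$, with orthonormal eigenvectors $e_i$. Choose their signs so that $\theta_i=\langle c,e_i\rangle/\sqrt{\lambda_i}\ge0$, and let $c_0$ be the projection of $c$ on $\ker C$. Then

$$
N=ab\|c_0\|^2+\sum_i\lambda_ix_iy_i,\qquad D^2=\sum_i\lambda_i^2x_i^2, \tag{A-1}
$$

where the pairs $(x_i,y_i)\sim N(\theta_i(a,b),I_2)$ are independent. Since $\sum_i\lambda_i(1+\theta_i^2)<\infty$, the series converge absolutely almost surely. Also $D>0$ almost surely, and $\Pi$ is continuous by (2).

The Karhunen–Loève expansion of the Brownian bridge gives

$$
\zeta^2=\sum_{j\ge1}\beta_jZ_j^2,\qquad\beta_j=\frac{u^2}{\pi^2j^2}. \tag{A-2}
$$

In particular, $\zeta$ charges every open interval in $(0,\infty)$. The product formula for $\sinh$ and its logarithmic derivative give $Ee^{-\zeta^2/2}=\varpi$ and $\sum_j\beta_j/(1+\beta_j)=\tau$.

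### A.1 Proof of Theorem 1

We use coupling by reflection (cf. Lindvall and Rogers, 1986), applied to lines through the origin rather than to points.

**Lemma 1.** *Let $0<\psi<\psi'\le\pi/2$, $\omega=\psi+\psi'$ and $\theta\ge0$. Let $(x,y)$ and $(x',y')$ be normal with identity covariance and means $\theta(\sin\psi,\cos\psi)$ and $\theta(\sin\psi',\cos\psi')$. One can construct $\Delta\ge0$ jointly with $(x,y)$ so that*
$$
(xy+\Delta\cos\omega,\ x^2+\Delta\sin\omega)\stackrel d=(x'y',\,x'^2).
$$
*If $\theta>0$, then $P(\Delta>0,\ xy>t)>0$ for every $t$.*

*Proof.* For $\theta=0$ take $\Delta=0$. Otherwise write $(x,y)=\pm r(\sin\nu,\cos\nu)$ with $r>0$ and $\nu\in\mathbb R/\pi\mathbb Z$. The pair $(r,\nu)$ determines $(xy,x^2)$ and has density
$$
f_\psi(r,\nu)=\pi^{-1}re^{-(r^2+\theta^2)/2}\cosh\{r\theta\cos(\nu-\psi)\}.
$$
The reflection $\nu\mapsto\omega-\nu$ interchanges $f_\psi$ and $f_{\psi'}$. Apply it with conditional probability $(1-f_{\psi'}/f_\psi)_+$. The resulting pair has density $\min(f_\psi,f_{\psi'})+(f_{\psi'}-f_\psi)_+=f_{\psi'}$.

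Because
$$
\cos^2(\nu-\psi)-\cos^2(\nu-\psi')=\sin(\psi'-\psi)\sin(\omega-2\nu),
$$
the reflection has positive probability exactly when $\sin(\omega-2\nu)>0$. It changes $xy$ and $x^2$, respectively, by
$$
\tfrac12r^2\{\sin(2\omega-2\nu)-\sin2\nu\}=r^2\sin(\omega-2\nu)\cos\omega,
$$
$$
r^2\{\sin^2(\omega-\nu)-\sin^2\nu\}=r^2\sin(\omega-2\nu)\sin\omega .
$$
Set $\Delta=r^2\sin(\omega-2\nu)$ if the reflection is applied and $\Delta=0$ otherwise. For the last claim, take $\nu\in(0,\omega/2)$ and $r$ large. ∎

*Part (i).* The conditions on $\alpha,\alpha'$ give $\omega\in[\pi/2,\pi)$, so $\cos\omega\le0<\sin\omega$. They also give $a'b'\le ab$, since
$$
\alpha(1-\alpha)-\alpha'(1-\alpha')=(\alpha'-\alpha)(\alpha+\alpha'-1). \tag{A-3}
$$
Apply Lemma 1 independently to each coordinate in (A-1). This couples $(N,D)$ with its counterpart $(N',D')$ for $\alpha'$ in such a way that
$$
N'\le N,\qquad D'\ge D\qquad\text{almost surely}.
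$$
Use the same independent $\zeta\ge0$ for both. Then $N'>\zeta D'$ implies $N>\zeta D$, and
$$
\Pi(\alpha)-\Pi(\alpha')=P(N'/D'\le\zeta<N/D)\ge0 .
$$

This probability is positive if $N/D>\max(N'/D',0)$ with positive probability. If $Cc\ne0$, some $\theta_i>0$, and that inequality holds on $\{\Delta_i>0,N>0\}$. This event has positive probability by Lemma 1 and the independence of the coordinates. If $Cc=0$, $c\neq0$ and $\alpha+\alpha'>1$, then $N'<N$ by (A-3), and the inequality holds on $\{N>0\}$.

*Part (ii).* Sufficiency is part (i). There are two remaining cases.

If $\alpha<\alpha'$ and $\alpha+\alpha'<1$, then (A-3) gives $\Pi(\alpha)<\Pi(\alpha')$ in Example 2, at every level.

If $\alpha>\alpha'$, take $s=u$ in Example 1 and let $\gamma\to0$, so that $u\to\infty$. Then $\Pi(\alpha)\to P(W<1-\alpha)$, which is strictly decreasing in $\alpha$. So $\Pi(\alpha)<\Pi(\alpha')$ for small $\gamma$.

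Finally, the interval $[1-\alpha',\alpha')$ is nonempty exactly when $\alpha'>1/2$. ∎

### A.2 Proof of Theorem 2

Put $\epsilon=\sigma^{-2}-\sigma^{-4}/4$. Since $\sin^2\psi=\alpha[\cot2\psi]$, the condition $\alpha\le\underline\alpha$ is equivalent to
$$
2\cot2\psi\ge(1+m\sqrt\tau)/\sqrt\epsilon. \tag{A-4}
$$

*Step 1: reduction to one coordinate.* Give the term $ab\|c_0\|^2$ in (A-1) its own angle $\psi_0$, and the $i$th pair its own angle $\psi_i$. The rejection probability is $EG(L/D)$, where
$$L=\|c_0\|^2\sin\psi_0\cos\psi_0+\sum_i\lambda_i\theta_ix_i\cos\psi_i.$$
It is nondecreasing in $\psi_0\le\pi/4$.

Increase the angles from one common value to another, one at a time, keeping the centered noise variables fixed. Then $L$ and $D$ converge almost surely to their final values. It therefore suffices to prove monotonicity in each $\psi_i$. Conditioning on the other $x_j$ and dividing $L$ and $D$ by $\lambda_i$, we must show that
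$$
p(\psi)=E\,G\Big(\frac{A+\theta x\cos\psi}{\sqrt{d^2+x^2}}\Big),\qquad x=\theta\sin\psi+Z,
$$
is nondecreasing on the range (A-4), for all $A\in\mathbb R$ and $d,\theta\ge0$. By dominated convergence we may assume $d,\theta>0$.

*Step 2: the derivative.* Let $k=\tan\psi$, $r(x)=\sqrt{d^2+x^2}$ and $\delta(x)=(A+b\theta x)/r(x)$. Differentiating under the expectation gives
$$
p'(\psi)=b\theta\int\varphi(x-a\theta)\,g(\delta(x))\,\{\delta'(x)-kr'(x)\}\,dx .
$$
As a function of $x$, $\varphi(x-a\theta)$ is proportional to $\exp(-r^2/2+kr\delta)$. So $p'(\psi)$ is a positive multiple of the line integral $\int w\,(d\delta-k\,dr)$, where $w(r,\delta)=e^{-r^2/2+kr\delta}g(\delta)$. The path comes in from $r=\infty$ along the graph of $\delta_-$ and returns along that of $\delta_+$, where
$$
\delta_\pm(r)=A/r\pm l(r),\qquad l(r)=b\theta\sqrt{1-d^2/r^2},\qquad r\ge d .
$$
Both functions are bounded. By Green's formula the line integral equals
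$$-\int_d^\infty\int_{\delta_-}^{\delta_+}(\partial_rw+k\,\partial_\delta w)\,d\delta\,dr.$$
Since $g(\delta)=E\varphi(\delta-\zeta)$,
$$
-(\partial_rw+k\,\partial_\delta w)=e^{-r^2/2+kr\delta}\,E\big[\{(1-k^2)r-k\zeta\}\varphi(\delta-\zeta)\big].
$$
Define
$$
h(r,z)=\int_{\delta_-(r)}^{\delta_+(r)}e^{kr\delta}\varphi(\delta-z)\,d\delta,\qquad Q_j(r)=E[\zeta^jh(r,\zeta)],
$$
and set $Q_j=0$ on $[0,d]$. The $Q_j$ are continuous, smooth for $r>d$, and grow at most exponentially. As $(1-k^2)/k=2\cot2\psi$, the derivative $p'(\psi)$ has the sign of
$$
\int_0^\infty e^{-r^2/2}\{2r\cot(2\psi)\,Q_0(r)-Q_1(r)\}\,dr. \tag{A-5}
$$

*Step 3: a differential inequality.* With $\eta=z-A/r$,
$$
h(r,z)=e^{kA}\varphi(\eta)\,S(\eta+kr,\,l(r)),\qquad S(y,l)=\int_{-l}^{l}e^{yt-t^2/2}dt .
$$
The function $S$ is even in $y$ and increases with $|y|$. On the other hand, $e^{-y^2/2}S$ is proportional to $P(|y+Z|\le l)$, which decreases with $|y|$. Hence $\partial_y\log S=\kappa y$ for some $\kappa=\kappa(y,l)\in[0,1]$. Since $S$ increases with $l$, and $l$ increases with $r$, we get
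$$
q:=\partial_z\log h=-(1-\kappa)\eta+\kappa kr,
$$
$$
r\,\partial_r\log h\ge-\eta(z-\eta)+\kappa(\eta+kr)(z-\eta+kr). \tag{A-6}
$$
Subtracting $zq$ and using the convexity of the square,
$$
r\,\partial_r\log h-zq\ \ge\ (1-\kappa)\eta^2+\kappa k^2r^2\ \ge\ q^2. \tag{A-7}
$$
The inequality between the outer terms has the same form for all $A$, $d$ and $\theta$. This is the source of the uniformity.

*Step 4: a bound for $Q_0$.* We integrate (A-7) as in Li and Yau (1986). For $f(t,v)=\log h(\sqrt t,v/\sqrt t)$ it reads $\partial_tf\ge\frac12(\partial_vf)^2$. Along a line with $dv/dt=\chi$, the derivative of $f$ is thus at least $-\chi^2/2$. For $r'>r>d$ this gives
$$
h(r',z')\ge h(r,z)\exp\Big\{-\frac{(r'z'-rz)^2}{2(r'^2-r^2)}\Big\}.
$$
Let $\mathbb B,\mathbb B''$ be independent Brownian bridges, and define a third bridge by $r'\mathbb B'=r\mathbb B+\sqrt{r'^2-r^2}\,\mathbb B''$. Let $\zeta,\zeta',\zeta''$ be $u$ times the $L^2$ norms of $\mathbb B,\mathbb B',\mathbb B''$. The triangle inequality gives $|r'\zeta'-r\zeta|\le\sqrt{r'^2-r^2}\,\zeta''$. Hence $h(r',\zeta')\ge h(r,\zeta)e^{-\zeta''^2/2}$, and taking expectations,
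$$Q_0(r')\ge\varpi\,Q_0(r)\qquad\text{for all }r'\ge r\ge0.$$

Let $Q^*=\max_{r\le1/m}Q_0(r)$. The function $(mr-1)e^{-r^2/2}$ has integral $m-\sqrt{\pi/2}$ over $(0,\infty)$, and its negative part has integral at most $1/(2m)$. By the definition of $m$,
$$
\int_0^\infty(mr-1)e^{-r^2/2}Q_0\,dr\ge Q^*\Big\{\varpi\big(m-\sqrt{\pi/2}\big)-\frac{1-\varpi}{2m}\Big\}=0. \tag{A-8}
$$

*Step 5: a bound for $Q_1$.* Fix $r>d$ and evaluate $h$ and $q$ at $(r,\zeta)$. In the notation of (A-2), let $V=\sum_j\beta_jZ_j^2/(1+\beta_j)$. Then $\sigma^{-2}\le V/\zeta^2\le1$.

Gaussian integration by parts gives $E[(Z_j^2-1)h]=E[\beta_jZ_j^2\,qh/\zeta]$. Multiply by $\beta_j/(1+\beta_j)$ and sum over $j$, which is allowed because $h$ and $qh$ are bounded in $z$. This yields
$$E[(V-\tau)h]=E[(\zeta-V/\zeta)qh].$$
Together with (A-7),
$$
rQ_0'\ge E[(\zeta q+q^2)h]=E\Big[\Big(V-\tau+\frac{qV}{\zeta}+q^2\Big)h\Big]\ge E\Big[\Big(V-\frac{V^2}{4\zeta^2}-\tau\Big)h\Big]\ge\epsilon Q_2-\tau Q_0 .
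$$
The last step uses that $t-t^2/4$ increases on $[0,1]$.

Put $\ell(r)=\sqrt{\tau+r^2}$. By the arithmetic–geometric mean inequality,
$$
2\sqrt\epsilon\,Q_1\le\epsilon Q_2/\ell+\ell Q_0\le(rQ_0'+\tau Q_0)/\ell+\ell Q_0 .
$$
Since $Q_0(d)=0$ and $r/\ell$ is increasing, integration by parts gives
$$\int_d^\infty e^{-r^2/2}\frac{r}{\ell}\,Q_0'\,dr\le\int_d^\infty e^{-r^2/2}\frac{r^2}{\ell}\,Q_0\,dr.$$
Using $\ell\le\sqrt\tau+r$ and (A-8), we conclude that
$$
\sqrt\epsilon\int_0^\infty e^{-r^2/2}Q_1\,dr\le\int_0^\infty e^{-r^2/2}\ell\,Q_0\,dr\le(1+m\sqrt\tau)\int_0^\infty re^{-r^2/2}Q_0\,dr .
$$
So (A-5) is nonnegative under (A-4). The claim about the maximum follows from Theorem 1 and continuity. ∎

**Remark 3.** Suppose $\zeta=z_\gamma$ and $c$ is an eigenvector of $C$ with positive eigenvalue. In Step 1 we can take $e_1$ parallel to $c$, so that $A=0$. Then $\eta=z$, and (A-6) shows that $Q_0$ is nondecreasing. Hence (A-8) holds with $m=\sqrt{\pi/2}$. As $Q_1=z_\gamma Q_0$, the power is nondecreasing on all of $(0,\alpha_{\rm w}]$, at every signal strength. This bound is sharp by Example 1 with $s\to0$.

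### A.3 Proof of Theorem 3

Here $c_0=0$ and $0<|\theta|^2:=\sum_i\theta_i^2<\infty$. Define
$$
v_i=\lambda_iZ_i\Big/\Big(\sum_j\lambda_j^2Z_j^2\Big)^{1/2},\qquad R=\sum_i\theta_iv_i,\qquad X=\sum_i\theta_iZ_i .
$$
Then $|R|\le|\theta|$ and $ER=0$. By (2) and the Cameron–Martin formula,
$$
\begin{aligned}
\Pi(\alpha;sc)-\gamma&=E\big[\{G(sbR)-G(0)\}e^{saX-s^2a^2|\theta|^2/2}\big]\\
&=s^2\big\{g(0)\,ab\,E[RX]+\tfrac12g'(0)\,b^2\,ER^2\big\}+O(s^3).
\end{aligned}
$$
We have $g(0)=E\varphi(\zeta)$ and $g'(0)=E[\zeta\varphi(\zeta)]$. By symmetry under sign changes of the $Z_i$,
$$E[RX]=\sum_i\theta_i^2E|v_iZ_i|,\qquad ER^2=\sum_i\theta_i^2Ev_i^2.$$
So $K_{\rm w}$ is a positive multiple of
$$
ab+\rho b^2=\tfrac12(\sin2\psi+\rho\cos2\psi+\rho),\qquad\rho=\frac{g'(0)\,ER^2}{2g(0)\,E[RX]}>0 .
$$
This expression has the unique maximizer $\alpha[\rho]$ and the maximum $(\rho+\sqrt{1+\rho^2})/2$.

Given the other coordinates, $|v_i|\le1$ is nondecreasing in $|Z_i|$. Chebyshev's association inequality therefore gives
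$$E|v_iZ_i|\ge\sqrt{2/\pi}\,E|v_i|\ge\sqrt{2/\pi}\,Ev_i^2.$$
Hence $\rho\le\rho_{\rm w}$, with equality in Example 1.

Now let $C$ have eigenvalue $1$ on $e_1$, eigenvalue $\lambda\ge0$ on $e_2$ and no other nonzero eigenvalue, and take $c=e_1$. Then $\rho$ is continuous in $\lambda$ and equals $\rho_{\rm w}$ at $\lambda=0$. As $\lambda\to\infty$,
$$\lambda Ev_1^2=\frac{\lambda}{1+\lambda}\to1,\qquad\lambda E|v_1Z_1|\uparrow E\frac{Z_1^2}{|Z_2|}=\infty,$$
so $\rho\to0$. Thus $\rho$ ranges exactly over $(0,\rho_{\rm w}]$.

The efficiency is $2(ab+\rho b^2)/(\rho+\sqrt{1+\rho^2})$. As a function of $\rho$, this is a positive affine function divided by a positive convex one, so its upper level sets are intervals. Its infimum over $(0,\rho_{\rm w}]$ is therefore the smaller of its values at $0$ and $\rho_{\rm w}$. ∎

### A.4 Proof of Theorem 4

For $t_1,t_2>0$, define
$$
J(t_1,t_2)=\inf\big\{\|h_1\|^2+\|h_2\|^2:\ \langle\sqrt{t_1}\,c+C^{1/2}h_1,\ \sqrt{t_2}\,c+C^{1/2}h_2\rangle\le0\big\}.
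$$

*Step 1: properties of $J$.* After rescaling $h_1$ and $h_2$, $J$ is the infimum of $t_1\|h_1\|^2+t_2\|h_2\|^2$ over a fixed set that is invariant under interchanging $h_1$ and $h_2$. So $J$ is symmetric, homogeneous of degree one and nondecreasing in each argument. It is positive because $c\ne0$.

Put $p_\pm=|\sqrt{t_1}\pm\sqrt{t_2}|/\sqrt2$. An orthogonal change of variables to the normalized sum and difference of $h_1,h_2$ turns the constraint in the definition of $J$ into
$$
\|p_+c+C^{1/2}h_+\|^2\le\|p_-c+C^{1/2}h_-\|^2, \tag{A-9}
$$
with cost $\|h_+\|^2+\|h_-\|^2$. The right side of (A-9) is a strictly convex quadratic along the direction $e_1$. It follows that $J$ is finite, and that $J$ is unchanged if the constraint is made strict. By monotonicity and homogeneity, $J$ is continuous.

Changing the sign of $h_+$ or $h_-$ does not change the cost. So (A-9) may be replaced by
$$
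2\sqrt{t_1t_2}\,\|c\|^2+\|C^{1/2}h_+\|^2\le\|C^{1/2}h_-\|^2+2p_+|\langle c,C^{1/2}h_+\rangle|+2p_-|\langle c,C^{1/2}h_-\rangle| .
$$
For $(t_1,t_2)=(e^x,e^{-x})$, both $p_+$ and $p_-$ increase with $x\ge0$, so this constraint weakens. Hence $f(x)=J(e^x,e^{-x})$ is nonincreasing on $[0,\infty)$. In contrast, $e^xf(x)=J(e^{2x},1)$ is nondecreasing. With $x=\frac12|\log(t_1/t_2)|$ we have
$$J(t_1,t_2)=\sqrt{t_1t_2}\,f(x)=\min(t_1,t_2)\,e^xf(x).$$
Using the first form when $x\le x'$ and the second when $x>x'$, we obtain
$$
\frac{J(t_1,t_2)}{J(t_1',t_2')}\ge\min\Big\{\sqrt{\frac{t_1t_2}{t_1't_2'}},\ \frac{\min(t_1,t_2)}{\min(t_1',t_2')}\Big\}. \tag{A-10}
$$

*Step 2: the exponent.* The family $(\xi_1,\xi_2)/s$ satisfies the large deviation principle with speed $s^2$. Its rate at $(w_1,w_2)$ is $\frac12\inf\{\|h_1\|^2+\|h_2\|^2:C^{1/2}h_j=w_j\}$ (Bogachev, 1998, Section 4.9). The strict and weak constraints give the same $J$. Therefore, with $Y=s\sqrt{t_1}\,c+\xi_1$,
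$$
E\,\Phi\Big(-\frac{s\sqrt{t_2}\,\langle Y,c\rangle}{\|C^{1/2}Y\|}\Big)=P\big(\langle Y,\,s\sqrt{t_2}\,c+\xi_2\rangle\le0\big)=e^{-s^2J(t_1,t_2)/2+o(s^2)}. \tag{A-11}
$$

Next, $1-G(\delta)=P(Z+\zeta\ge\delta)$. By (A-2), $Z+\zeta\ge Z+\sqrt{\beta_1}Z_1\sim N(0,\sigma^2)$. Also $Z+\zeta$ is a $\sigma$-Lipschitz function of $(Z,Z_1,Z_2,\dots)$, so Gaussian concentration gives $1-G(\delta)\le\exp\{-(\delta-E\zeta)_+^2/(2\sigma^2)\}$. For each $\sigma'>\sigma$ there is thus a finite $M_{\sigma'}$ with
$$
\Phi(-\delta/\sigma)\le1-G(\delta)\le M_{\sigma'}\,\Phi(-\delta/\sigma')\qquad\text{for all }\delta\in\mathbb R. \tag{A-12}
$$
Insert (A-12) in (2), apply (A-11), and let $\sigma'\downarrow\sigma$. This gives
$$K_{\rm s}(\alpha)=J\big(\alpha,\,(1-\alpha)/\sigma^2\big).$$

*Step 3: conclusion.* Let $j_1(\alpha)=\min\{\alpha,(1-\alpha)/\sigma^2\}$ and $j_2(\alpha)=\sqrt{\alpha(1-\alpha)}$. By (A-10),
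$$\frac{K_{\rm s}(\alpha)}{K_{\rm s}(\alpha')}\ge\min_{i=1,2}\frac{j_i(\alpha)}{j_i(\alpha')}.$$
Both $j_i$ strictly increase on $(0,\alpha_{\rm s}]$ and strictly decrease on $[1/2,1)$, so $K_{\rm s}$ does too. Taking the infimum over $\alpha'$ shows that $e_{\rm s}(\alpha)$ is at least the stated minimum.

Direct minimization gives $J=\|c\|^2\min(t_1,t_2)$ in Example 1 and $J=2\|c\|^2\sqrt{t_1t_2}$ in Example 2. There $K_{\rm s}$ is proportional to $j_1$ and $j_2$, respectively. So the efficiency bound and both endpoints are attained.

Finally, $2\sqrt{\alpha(1-\alpha)}$ and $(1-\alpha)/(1-\alpha_{\rm s})$ are equal at $\alpha^*$, and $\alpha^*\le1/2$. Their common value is at most one, so $\alpha^*\ge\alpha_{\rm s}$ and this value is $e_{\rm s}(\alpha^*)$. The first function is strictly smaller than this value to the left of $\alpha^*$, and the second is strictly smaller to the right. ∎

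### A.5 Proof of Theorem 5

For a Hilbert norm, the equality follows from Theorem 1.

For the converse, write $x\perp y$ if $\|x+ty\|\ge\|x\|$ for all real $t$. In a real normed space of dimension at least three, this relation is symmetric only if the norm comes from an inner product (James, 1947). So for any other norm there are $e$ and $x$ with $\|e\|=1$, $e\perp x$ and $x\not\perp e$.

The function $\Psi(t)=\|x+te\|$ is convex and 1-Lipschitz. It satisfies $\Psi(t)\ge|t|$ and $\Psi(t)>0$, and it is not minimized at $0$. Replacing $e$ by $-e$ if necessary, its largest minimizer is $-4\eta$ for some $\eta>0$. Fix a point of differentiability $t_0\in(-4\eta,-3\eta)$, so that $\Psi'(t_0)>0$. Take $M>4\eta$ so large that
$$
\Psi(t_0)-\Psi'(t_0)(M+t_0)<0,\qquad \Lambda:=\frac{M(M-4\eta)}{\sqrt{M^2+(M-4\eta)^2}}>\frac{M-3\eta}{\sqrt2}.
$$
The second condition can be met because $\Lambda=(M-2\eta)/\sqrt2+O(1/M)$.

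Let $\xi_j=Z_je$ and $c=s(x-Me)$. Then $Y_1=sa(x+te)$ and $Y_2=sb(x+t'e)$, where
$$t=-M+\frac{Z_1}{sa},\qquad t'=-M+\frac{Z_2}{sb}.$$
The function $v\mapsto f_{Y_1}(x+ve)$ is a supporting line of $\Psi$ at $t$, and $\Psi$ is almost surely differentiable at $t$. So the test rejects exactly when
$$
\Psi(t)+\Psi'(t)(t'-t)>|\Psi'(t)|\,\zeta/(sb). \tag{A-13}
$$

Suppose $t\ge t_0$ and $t'\le-M$. By convexity, the left side of (A-13) is at most $\Psi(t_0)+\Psi'(t_0)(t'-t_0)<0$, and the test accepts. Hence, for every $\alpha\le1/2$,
$$
1-\Pi_{\mathbb E}(\alpha)\ge\tfrac12\,\Phi\big(-s(M-3\eta)/\sqrt2\big). \tag{A-14}
$$

Suppose instead that $t<-4\eta$ and $t'+\zeta/(sb)<0$. Then $-1\le\Psi'(t)\le0$, and the left side of (A-13) minus the right side equals
$$
\{\Psi(t)-|\Psi'(t)|\,|t|\}-|\Psi'(t)|\{t'+\zeta/(sb)\}>0 .
$$
The test rejects, and therefore
$$1-\Pi_{\mathbb E}(\alpha)\le\Phi(-sa(M-4\eta))+1-G(sbM).$$
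Choose $\alpha_0$ so that $a(M-4\eta)=bM$. Then $\alpha_0>1/2$, the common value is $\Lambda$, and (A-12) gives, for every $\sigma'>\sigma$,
$$
1-\Pi_{\mathbb E}(\alpha_0)\le(1+M_{\sigma'})\,\Phi(-s\Lambda/\sigma'). \tag{A-15}
$$

As $\gamma\uparrow1/2$ we have $u\to0$ and $\sigma\to1$. We can thus fix $\gamma$ and $\sigma'>\sigma$ with $\Lambda/\sigma'>(M-3\eta)/\sqrt2$. For large $s$, the bound in (A-15) is then smaller than that in (A-14). Hence $\Pi_{\mathbb E}(\alpha_0)>\sup_{\alpha\le1/2}\Pi_{\mathbb E}(\alpha)$. ∎
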